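\documentclass[aps,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\map}[1]{\mathcal{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}

\begin{document}

\title{Quantum Shannon theory with entangled trajectories:\\ sharp thresholds for the noiseless rate per particle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A particle sent through several noisy lines in superposition can carry more information than it would on a single line. If each particle has its own lines, however, the quantum capacity of some channels stays zero. Here we let many particles share the lines, with their paths in a fixed entangled state that is uncorrelated with the message. The lines are independent and identical, each holds at most one $d$-level particle, and the decoder is unrestricted. For lossless lines we derive single-letter formulas for the entanglement-assisted capacity of every channel and for the quantum capacity of every degradable channel. If the lines preserve any coherence with the vacuum, the quantum capacity per particle equals $\log d$, however noisy the channel, once the number of lines per particle reaches a finite threshold. We determine this threshold exactly. For lossy lines, we find the exact loss probability below which the rate $\log d$ can still be approached. These protocols allow the particles to change their order. If they must keep it, any coherence with the vacuum still gives lossless lines a positive quantum capacity.
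\end{abstract}

\maketitle

\section{Introduction}

A coding theorem turns the description of a communication device into a number, the highest rate at which the device can be used reliably. Shannon found this number for classical devices \cite{shannon}, and quantum Shannon theory pursues it for devices that act on quantum messages \cite{wilde}. In both theories the message goes through a definite device. A quantum particle can also go through several devices in superposition \cite{aharonov,oi,aberg}, so that the noise processes on its alternative paths interfere. The interference can filter out errors \cite{gisin} and open up channels that would otherwise transmit nothing \cite{abbott}. Such advantages have been observed with photons \cite{lamoureux,rubino}.

Chiribella and Kristj\'ansson built a communication model around this effect \cite{CK}. A device is specified by its action on the particle and on the vacuum. The sender writes on the internal state of the particle, while the path is prepared in a fixed state, uncorrelated with the message. Giving each particle $N$ lines defines a hierarchy of $N$-path capacities. The model was later formulated as a resource theory \cite{resource}, and it is a standard point of comparison for the advantages of indefinite causal order \cite{ebler,perfect,cyclic,guerin,caleffi}.

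What has been missing is a general account of how much noise the superposition of trajectories can remove. The known ways of sending quantum data perfectly through useless channels rely on special noise or on additional operations. Special noise includes qubit dephasing with infinitely many paths \cite{CK}, and the mixture of two anticommuting unitaries in the quantum SWITCH \cite{perfect}. Additional operations include gates on the message controlled by the path \cite{guerin}, and entanglement between the sender's system and the control \cite{guha}. Ref.~\cite{CK} also left three directions open: correlations between the paths of different particles, limits in which the numbers of particles and lines grow together, and the tolerance to dephasing and loss.

This paper treats these questions together. We keep the devices and the product encoding of Ref.~\cite{CK} and make one addition: the particles \emph{share} the lines, although no two occupy the same line. The addition is essential. Without it, the quantum capacity of the complete erasure channel is zero for every number of lines and every correlated state of the paths (Proposition \ref{prop:private}). With it, we obtain the following results for independent and identical lines carrying $d$-level particles.
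\begin{enumerate}
\item For lossless lines and any number $\nu$ of lines per particle, the entanglement-assisted capacity has a single-letter formula. So does the quantum capacity when the channel is degradable (Theorem \ref{theo:coding}).
\item Every lossless line with some coherence with the vacuum has quantum capacity exactly $\log d$ per particle as soon as $\nu$ reaches a finite threshold, which is given by a single-letter condition. Without such coherence there is no gain at all (Theorem \ref{theo:threshold}).
\item With particle loss, the rate $\log d$ can be approached if and only if the probability of losing a particle is smaller than the largest probability that a particle arrives unnoticed by the environment (Theorem \ref{theo:loss}).
\item If the particles may not change their order, every lossless line with some coherence with the vacuum still has positive quantum capacity for all $\nu>1$ (Theorem \ref{theo:ordered}).
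\end{enumerate}
For the completely dephasing, erasing and depolarising qubit lines of Ref.~\cite{CK}, the thresholds are $3/2$, about $3.70$, and about $24.4$ lines per particle. We also show that three particles carry one qubit through eight complete erasure channels with no error.

The mechanism is that the environment cannot be sure which lines were occupied. A suitable entangled path state converts this uncertainty into ignorance of \emph{which particle} it has interacted with. On a well-chosen code, ignorance of the labels is ignorance of the message, and the receiver can then decode.

Several ingredients come from elsewhere. Secrecy from shuffling is a classical idea \cite{anonymity}. Our second-moment estimate follows the decoupling and random-phase proofs of the quantum coding theorem \cite{decoupling,phases}, and the average over relabellings is related to convex splitting \cite{convex}. Permutation averaging and Schur--Weyl codes have recently been used for other coding problems in Refs.~\cite{singh,rizzo}. The logarithmic gain from sparsely used lines is familiar from capacities per unit cost \cite{cost} and from entropic singularities \cite{siddhu}. In those settings the sender is free to write on the whole input of the channel. Here the occupation of the lines must be independent of the message.

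Section \ref{sec:framework} sets up the model. Section \ref{sec:shared} presents the coding theorem, the threshold and the examples. Section \ref{sec:restricted} deals with noisy paths and with particles that keep their order, and Section \ref{sec:conclusions} concludes. The longer proofs are in the Appendices.

\section{Framework}\label{sec:framework}

All systems are finite-dimensional and logarithms are in base 2. We write $H$ for the von Neumann entropy, $h$ for the binary entropy, and $\psi$ for the projector on a vector $|\psi\>$. The coherent information of a channel $\map N$ with complementary channel $\map N^c$ is
\begin{equation}
I_c(\rho,\map N):=H(\map N(\rho))-H(\map N^c(\rho))=H(R|E)=-H(R|B)\,,
\end{equation}
where $R$ purifies the input, $B$ is the output and $E$ is the environment. It obeys $|I_c(\rho,\map N)|\le H(\rho)$. The quantum capacity \cite{lloyd,devetak} and the entanglement-assisted classical capacity \cite{bsst} are
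\begin{equation}\label{standard}
Q(\map N)=\sup_{n,\rho}\frac{I_c(\rho,\map N^{\otimes n})}n\,,\qquad C^{\rm E}(\map N)=\max_\rho\,[H(\rho)+I_c(\rho,\map N)]\,.
\end{equation}
Standard entropy inequalities and properties of typical projectors are used as in Ref.~\cite{wilde}.

\subsection{Transmission lines}

A particle has an internal system $M$ of dimension $d\ge2$. A \emph{line} is one use of a device, for example a fibre during one time slot. Its input is $\widetilde A=M\oplus{\rm Vac}$, with a one-dimensional vacuum. Following Ref.~\cite{CK}, a lossless line is described by a \emph{vacuum extension} $\widetilde{\map A}$ of a channel $\map A$ on $M$, that is, a channel with Kraus operators $A_i\oplus\gamma_i|\vac\>\<\vac|$. Its Stinespring isometry acts as
\begin{equation}\label{stinespring}
|\psi\>\mapsto\sum_iA_i|\psi\>\otimes|i\>\,,\qquad|\vac\>\mapsto|\vac\>\otimes|\gamma\>\,,\qquad|\gamma\>:=\sum_i\gamma_i|i\>\,.
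\end{equation}
The \emph{vacuum interference operator} is $F:=\sum_i\overline\gamma_iA_i$. The line has \emph{coherence with the vacuum} if $F\ne0$ \cite{resource}.

We say that a particle is \emph{noticed} if the environment is found orthogonal to $|\gamma\>$. A particle in the state $\tau$ goes unnoticed with probability $\<\gamma|\map A^c(\tau)|\gamma\>=\Tr[F\tau F^\dag]$. In a basis of the environment with $|0\>=|\gamma\>$, the Kraus operators become
\begin{equation}\label{normalform}
F\oplus|\vac\>\<\vac|\qquad\text{and}\qquad A_i\oplus0\quad(i\ge1)\,.
\end{equation}
The map $\map A_\perp:=\map A-F\cdot F^\dag$ is therefore completely positive. It describes the noticed particles.

\subsection{Many particles on shared lines}

A \emph{configuration} of $k$ particles on $N$ lines is a list $x=(x_1,\dots,x_k)$ of distinct elements of $\{1,\dots,N\}$. Let $U_x:M^{\otimes k}\to\widetilde A^{\otimes N}$ be the isometry that puts particle $i$ on line $x_i$ and the vacuum on the other lines.

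\begin{defi}
A \emph{routing} is a path state $|\omega\>=\sum_{x\in\Omega}c_x|x\>$ whose configurations $x\in\Omega$ occupy pairwise different sets of lines. Its \emph{effective channel} is
\begin{equation}\label{effective}
\map S_\omega(\rho):=\widetilde{\map A}^{\otimes N}\big(U(\rho\otimes\omega)U^\dag\big)\,,\qquad U(|\psi\>\otimes|x\>):=U_x|\psi\>\,.
\end{equation}
\end{defi}

The condition on $\Omega$ is exactly what makes $U$ an isometry from the particle picture to the mode picture. The encoding $\rho\mapsto\rho\otimes\omega$ has the product form required in Ref.~\cite{CK}.

The same condition excludes the {\tt SWAP} test, which that work identifies as a way of bypassing the devices. Suppose that a control register in the state $|\omega\>$ directs the particles, swapping each of them with the vacuum on its line. Since the ranges of the $U_x$ are orthogonal, the register is left in the state $\sum_x|c_x|^2|x\>\<x|$ whatever the message. Nor is there a side channel in the sense of Ref.~\cite{resource}. For $F=0$ the output is $\sum_x|c_x|^2\,U_x\map A^{\otimes k}(\rho)U_x^\dag$, which depends on the message only through $\map A^{\otimes k}$.

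By Eq.~(\ref{stinespring}) the output retains the set of occupied lines. The environment therefore sees a mixture of configurations:
\begin{equation}\label{environment}
\map S_\omega^c=\sum_{x\in\Omega}|c_x|^2\;\map I_x\circ(\map A^c)^{\otimes k}\,,
\end{equation}
where $\map I_x$ puts the $i$-th factor in the environment of line $x_i$ and the state $\gamma$ in all other environments.

\subsection{Capacities per particle}

\begin{defi}
For real $\nu\ge1$, the capacities with $\nu$ lines per particle are
\begin{equation}
Q_\nu:=\sup\frac{Q(\map S_\omega)}k\,,\qquad C^{\rm E}_\nu:=\sup\frac{C^{\rm E}(\map S_\omega)}k\,,
\end{equation}
where the suprema run over all $k$ and all routings with $N\le\nu k$. We set $Q_\infty:=\sup_\nu Q_\nu$.
\end{defi}

Tensor products of routings are routings. By Eq.~(\ref{standard}),
\begin{equation}\label{blocks}
Q_\nu=\sup_{k,\omega,\rho}\frac{I_c(\rho,\map S_\omega)}k\le\log d\,,\qquad C^{\rm E}_\nu=\sup_{k,\omega,\rho}\frac{H(\rho)+I_c(\rho,\map S_\omega)}k\,.
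\end{equation}
Mixed path states would not help, because $I_c$ is convex in the channel. For $\nu=1$ a routing has a single configuration, and one recovers $Q(\map A)$ and $C^{\rm E}(\map A)$.

\subsection{Private lines}

Call a routing \emph{private} if the lines are divided into $k$ groups and particle $i$ always travels in group $i$. This covers the $N$-path capacities of Ref.~\cite{CK}, together with their generalisation to correlated path states. Define the flagged channel
\begin{equation}
\widehat{\map A}(\rho):=F\rho F^\dag\oplus\map A_\perp(\rho)\,,
\end{equation}
which arises there as the limit of one particle on infinitely many lines.

\begin{prop}\label{prop:private}
Every private routing on lossless lines satisfies $Q(\map S_\omega)\le k\,Q(\widehat{\map A})$. One has $Q(\widehat{\map A})=\log d$ only if $\map A$ is a mixture of at most two unitary channels. For the complete erasure channel $\map A(\rho)=\psi_0$, one has $Q(\widehat{\map A})=0$.
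\end{prop}

The proof is in Appendix \ref{app:ordered}. On private lines, then, entangled paths cannot exceed the limit already reached by independent paths.

\section{Communication through shared lines}\label{sec:shared}

\subsection{The coding theorem}

Consider one line that holds a particle in the state $\tau$ with probability $p=1/\nu$, and is otherwise empty. The occupation number $X$ and the environment are in the state
\begin{equation}\label{xi}
\xi_\nu(\tau):=p\,|1\>\<1|\otimes\map A^c(\tau)+(1-p)\,|0\>\<0|\otimes\gamma\,.
\end{equation}
The \emph{gain} $G_\nu(\tau):=\nu H(X|E)_{\xi_\nu(\tau)}$ is the uncertainty of the environment about the occupations, counted per particle. We put
\begin{equation}\label{J}
J_\nu(\tau):=I_c(\tau,\map A)+G_\nu(\tau)=H(\map A(\tau))+\nu h(p)-\nu H\big(p\,\map A^c(\tau)+(1-p)\gamma\big)\,.
\end{equation}
Equivalently, $J_\nu(\tau)=\nu I_c(\tau_\nu,\widetilde{\map A})$ with $\tau_\nu:=p\,\tau\oplus(1-p)|\vac\>\<\vac|$.

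\begin{theo}\label{theo:coding}
For every vacuum extension $\widetilde{\map A}$ and every $\nu\ge1$,
\begin{equation}\label{CE}
C^{\rm E}_\nu=\max_\tau\Big[H(\tau)+\min\{H(\tau),J_\nu(\tau)\}\Big]
\end{equation}
and
\begin{equation}\label{Qbounds}
\max_\tau\,\min\{H(\tau),J_\nu(\tau)\}\ \le\ Q_\nu\ \le\ Q(\map A)+\max_\tau G_\nu(\tau)\,,
\end{equation}
where $\tau$ ranges over the states of one particle. If $\map A$ is degradable, the first inequality is an equality.
\end{theo}

The proof is in Appendix \ref{app:coding}. The optimal path state is a superposition of all sets of $k$ lines, with equal weights, in which each set has its own randomly chosen assignment of particles to lines. The message lies in a subspace on which the permutations of the particles act irreducibly. A uniformly random permutation erases all information in such a subspace. The occupied set thus acts as a key for encrypting the message, and the environment lacks about $kG_\nu$ bits of that key.

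\subsection{The threshold for the noiseless rate}

At $\nu=1$, computing $Q_\nu$ is the ordinary quantum capacity problem. Nevertheless, the point at which $Q_\nu$ reaches its maximum can be found for every channel. Let
\begin{equation}
\Lambda:=\log d-I_c(I/d,\map A)\in[0,2\log d]\,,\qquad f:=\Tr[F^\dag F]/d\,.
\end{equation}
For a maximally mixed particle, $\Lambda$ is the information $I(R:E)$ leaked to the environment, and $f$ is the probability of going unnoticed.

\begin{theo}\label{theo:threshold}
For every vacuum extension, $Q_\nu=\log d$ if and only if $J_\nu(I/d)\ge\log d$. Moreover:
\begin{enumerate}
\item If $F=0$, then $Q_\nu=Q(\map A)$ for all $\nu$.
\item If $F\ne0$, then $Q_\nu=\log d$ exactly for $\nu\ge\nu_*$, where the threshold $\nu_*$ is finite and satisfies
\begin{equation}\label{thresholdbounds}
\frac fe\,2^{\Lambda/f}\le\nu_*\le1+2^{\Lambda/f}\,.
\end{equation}
\end{enumerate}
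\end{theo}

The proof is in Appendix \ref{app:threshold}. The classical and private capacities per particle lie between $Q_\nu$ and $\log d$, so they too equal $\log d$ for $\nu\ge\nu_*$.

When $J_\nu(I/d)>\log d$, the sender needs no code tailored to the noise. Consider the subspace of $M^{\otimes k}$ invariant under collective ${\rm SU}(d)$ rotations \cite{zanardi}, which holds $k\log d-O(\log k)$ qubits when $d$ divides $k$. A random routing transmits this entire subspace with entanglement fidelity exponentially close to one (Appendix \ref{app:achievability}). Only the decoder depends on the device.

\subsection{Examples}

\subsubsection{Three channels with zero quantum capacity}

Consider the qubit channels studied in Ref.~\cite{CK}. Complete dephasing has Kraus operators $|i\>\<i|$ and vacuum amplitudes $1/\sqrt2$. Complete erasure has Kraus operators $|\psi_0\>\<i|$, and complete depolarisation has the four Pauli matrices divided by 2. For these last two the vacuum amplitudes are arbitrary. In each case $\map A^c(I/2)$ is maximally mixed, and Theorem \ref{theo:threshold} gives the following, with $p=1/\nu$.
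\begin{center}
\begin{tabular}{lcc}
\hline
Channel & Condition for $Q_\nu=1$ & $\nu_*$\\
\hline
complete dephasing & $h(p)\ge h(p/2)$ & $3/2$\\
complete erasure & $h(p)\ge h(p/2)+p$ & $\approx3.70$\\
complete depolarisation\quad & \quad$h(p)\ge h(3p/4)+\frac34p\log3$\quad & $\approx24.4$\\
\hline
\end{tabular}
\end{center}

The dephasing channel is degradable. For it, the function $\min\{H,J_\nu\}$ is concave and invariant under Pauli conjugation of $\tau$, so it is maximal at $I/2$. Hence
\begin{equation}
Q_\nu=\min\Big\{1,\ 1+\nu\,h\big(\tfrac1\nu\big)-\nu\,h\big(\tfrac1{2\nu}\big)\Big\}\,.
\end{equation}
With independent paths, two private lines give about $0.31$ qubits per particle, and the rate $1$ is reached in the limit of infinitely many lines \cite{CK}. With entangled paths, three lines for every two particles are enough.

\subsubsection{Exact transmission through eight erasure channels}

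The effect appears already for small systems.

\begin{prop}\label{prop:eight}
For the qubit erasure line above, there is a routing of three particles on eight lines that transmits one qubit with zero error.
\end{prop}

\begin{proof}
Here $\map A^c$ is the identity channel. Choose the qubit basis so that $|\gamma\>=|0\>$. Label the lines by the field $\mathbb F_8$, fix $t\in\mathbb F_8\setminus\{0,1\}$, and set
\begin{equation}
|\omega\>=\frac1{\sqrt{56}}\sum_{a\in\mathbb F_8}\,\sum_{b\ne0}|a,\ a+b,\ a+tb\>\,.
\end{equation}
The 56 configurations occupy different sets. Indeed, the stabiliser of $\{0,1,t\}$ in the affine group embeds in $S_3$, so its order divides $\gcd(56,6)=2$. An affine map of order two is a translation, has no fixed point, and cannot preserve a set of three points. Note also that any two coordinates $(x_i,x_j)$ are uniformly distributed over ordered pairs of distinct lines.

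Use the two-dimensional code of states $u_1|100\>+u_2|010\>+u_3|001\>$ with $u_1+u_2+u_3=0$. Let $|e_a\>$ be the environment state with $|1\>$ on line $a$ and $|0\>$ elsewhere. By Eq.~(\ref{environment}), the environment receives
\begin{equation}
\sum_{i,j}u_i\overline u_j\;\Ex_x|e_{x_i}\>\<e_{x_j}|=\frac18\sum_a|e_a\>\<e_a|-\frac1{56}\sum_{a\ne a'}|e_a\>\<e_{a'}|\,,
\end{equation}
where we used $\sum_{i\ne j}u_i\overline u_j=-1$. The complementary channel is constant on the code, which is therefore perfectly correctable.
\end{proof}

One particle on finitely many independent noisy lines never experiences a noiseless channel \cite{perfect}. Proposition \ref{prop:eight} is consistent with that result, and shows that it does not extend to a qubit encoded in several particles.

\subsection{The role of the product encoding}

The ban on writing in the path turns out to cost little. Suppose that the sender could apply an arbitrary unitary $W_x$ to the message in each branch $x$ of a routing, which would permit phase kickback. The converse in Appendix \ref{app:converse} still applies, so neither $C^{\rm E}_\nu$ nor $\nu_*$ would change.

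There is also no conflict with ordinary quantum Shannon theory. A routing is a particular encoding for the channel $\widetilde{\map A}$, so $Q_\nu\le\nu\,Q(\widetilde{\map A})$. The point of the theorems is that the coherence with the vacuum can be exploited by a sender who prepares the paths independently of the message.

\section{Communication with noisy or ordered paths}\label{sec:restricted}

\subsection{Dephasing and loss}

Independent dephasing between the particle and the vacuum on each line gives another vacuum extension of $\map A$, with $F$ multiplied by a visibility factor. By Theorem \ref{theo:threshold}, any dephasing short of complete leaves the threshold finite.

Loss behaves differently. Let $\map L_\ell$ be the channel with Kraus operators $\sqrt{1-\ell}\,I\oplus|\vac\>\<\vac|$ and $\sqrt\ell\,|\vac\>\<m|$, for $m=1,\dots,d$. A lossy line is described by $\widetilde{\map A}\circ\map L_\ell$. We use it in place of $\widetilde{\map A}$ in Eq.~(\ref{effective}), with the receiver holding all $N$ outputs.

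\begin{theo}\label{theo:loss}
Let $0<\ell<1$ and $\ell_*:=\|F\|^2/(1+\|F\|^2)$, where $\|F\|$ is the operator norm.
\begin{enumerate}
\item If $\ell<\ell_*$, then $Q_\infty=\log d$.
\item If $\ell\ge\ell_*$, then $Q_\infty\le(1-\ell)\log d$. If in addition the output of $\map A$ is independent of its input, then $Q_\infty=0$.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{app:loss}. The condition $\ell<\ell_*$ reads $\ell<(1-\ell)\|F\|^2$, and the right-hand side is the largest probability of arriving unnoticed. For the erasure line above, $Q_\infty$ jumps from one qubit to zero at $\ell=1/2$. For the depolarising line of Ref.~\cite{CK}, where $F$ is half a unitary, it does so at $\ell=1/5$.

\subsection{Particles that keep their order}

The model puts no order on the lines. If they are successive time slots, however, one may want the particles to leave in their original order. Relative to that order, the routings used so far permute the particles in a way that depends on the occupied set, and one may prefer to forbid this.

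Call a routing \emph{ordered} if $x_1<\dots<x_k$ in every configuration. Let $Q^{\rm ord}_\nu$ be the capacity restricted to ordered routings.

\begin{theo}\label{theo:ordered}
For lossless lines:
\begin{enumerate}
\item If $F\ne0$, then $Q^{\rm ord}_\nu>0$ for every $\nu>1$.
\item If $\widetilde{\map A}$ has a representation with two Kraus operators, then $Q^{\rm ord}_\infty=\log d$.
\item In general, $Q^{\rm ord}_\infty\le Q(\widehat{\map A})+1$.
\end{enumerate}
\end{theo}

Universal activation of the quantum capacity thus needs no reordering. Neither does the noiseless limit for the qubit erasure line. By the third statement, reordering is needed for the noiseless rate through erasure lines with $d\ge3$.

The proof, in Appendix \ref{app:ordered}, identifies what the environment can learn from the best ordered routings. It learns the sequence of its interactions with the noticed particles, but not how many particles passed between them. In other words, it sits at the output of a deletion channel. The construction uses a very large number of lines, and the rates obtained for the first statement are correspondingly small.

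\section{Conclusions}\label{sec:conclusions}

We have derived coding theorems for particles that share independent lines in an entangled superposition of trajectories. With enough lossless lines per particle, the quantum capacity depends on one property of the vacuum extension. It is the ordinary capacity if there is no coherence with the vacuum, and it is $\log d$ otherwise. The number of lines needed for the noiseless rate, and the loss that this rate tolerates, are both determined exactly.

Our general protocols use random path states and ideal encoders and decoders, and we have not shown that they can be implemented efficiently. The classical capacity below the threshold remains open, as does the extension to lines with correlated noise. The three-particle code of Proposition \ref{prop:eight} is a natural candidate for an experimental test.

\appendix

\section{Proof of Theorem \ref{theo:coding}}\label{app:coding}

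\subsection{Properties of the gain}

\begin{lemma}\label{lem:gain}
The gain $G_\nu(\tau)$ is continuous, non-negative, concave in $\tau$ and non-decreasing in $\nu$. Put $g:=\Tr[F\tau F^\dag]$. If $g=0$, then $G_\nu(\tau)=0$. If $g>0$, then
\begin{equation}
g\log(\nu-1)\le G_\nu(\tau)\le g\log(e\nu/g)\,.
\end{equation}
\end{lemma}

\begin{proof}
Conditional entropy is continuous and concave, and it is non-negative when $X$ is classical. For $\nu'>\nu$, the state $\xi_{\nu'}$ is a mixture of $\xi_\nu$, with weight $\nu/\nu'$, and of $|0\>\<0|\otimes\gamma$. Concavity then gives $G_{\nu'}\ge G_\nu$.

For the upper bound, measure $\{\gamma,I-\gamma\}$ on $E$. The second outcome implies $X=1$, and the first has probability $q=1-p+pg$. If $g=0$, the outcome determines $X$. Otherwise $H(X|E)\le q\,h(pg/q)\le pg\log\frac e{pg}$, because $h(u)\le u\log(e/u)$.

For the lower bound, let $\eta:=\map A^c(\tau)$ and $\Pi:=I-\gamma$, and write $\Pi\eta\Pi=(1-g)\eta'$ with $\eta'$ a state. Pinching does not decrease entropy, so
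\begin{equation}
H(p\eta+(1-p)\gamma)\le h(p-pg)+p(1-g)H(\eta')\,.
\end{equation}
Also $\eta=\sqrt\eta\,\Pi\sqrt\eta+\sqrt\eta\,\gamma\sqrt\eta$, and the first term has the spectrum of $\Pi\eta\Pi$. Concavity gives $(1-g)H(\eta')\le H(\eta)$. Since $H(XE)=h(p)+pH(\eta)$, we obtain
\begin{equation}
H(X|E)\ge h(p)-h(p-pg)\ge pg\,h'(p)=pg\log(\nu-1)\,.\qedhere
\end{equation}
\end{proof}

\subsection{Converse}\label{app:converse}

Fix a routing with $N\le\nu k$ and an input $\rho$. Let $\tau$ be the average of the $k$ one-particle marginals of $\rho$. Extend the mixture (\ref{environment}) by a classical register $\mathbf X=X_1\cdots X_N$ holding the occupation numbers. This register determines the configuration, so $H(R|E\mathbf X)=I_c(\rho,\map A^{\otimes k})$. Hence
\begin{equation}
I_c(\rho,\map S_\omega)=H(R|E\mathbf X)+I(R:\mathbf X|E)\le I_c(\rho,\map A^{\otimes k})+H(\mathbf X|E)\,.
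\end{equation}
By strong subadditivity, $H(\mathbf X|E)\le\sum_jH(X_j|E_j)$. The states of the pairs $X_jE_j$ average to $\xi_{N/k}(\tau)$. Concavity and Lemma \ref{lem:gain} bound the sum by $kG_{N/k}(\tau)\le kG_\nu(\tau)$. Thus
\begin{equation}\label{converse}
I_c(\rho,\map S_\omega)\le I_c(\rho,\map A^{\otimes k})+kG_\nu(\tau)\,,\qquad I_c(\rho,\map S_\omega)\le H(\rho)\le kH(\tau)\,.
\end{equation}
With Eq.~(\ref{blocks}), the first inequality gives the upper bound in (\ref{Qbounds}).

The quantity $H+I_c$ is subadditive and concave in the input \cite{bsst}, so
\begin{equation}
H(\rho)+I_c(\rho,\map A^{\otimes k})\le k[H(\tau)+I_c(\tau,\map A)]\,.
\end{equation}
Together with (\ref{converse}), this proves ``$\le$'' in Eq.~(\ref{CE}). For degradable $\map A$, the coherent information itself is subadditive and concave \cite{degradable,wilde}. Then $I_c(\rho,\map A^{\otimes k})\le kI_c(\tau,\map A)$, and $Q_\nu\le\max_\tau\min\{H(\tau),J_\nu(\tau)\}$.

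Finally, suppose that a unitary $W_x$ is applied in branch $x$. Then $H(R|E\mathbf X)$ is the average of $I_c(\rho_x,\map A^{\otimes k})$, where $\rho_x=W_x\rho W_x^\dag$ has the same entropy as $\rho$. If $\tau$ is averaged over $x$ as well, concavity gives the same bounds on the capacities.

\subsection{Random routings}

The next lemma holds for an arbitrary channel on each line, so that it also covers loss.

\begin{lemma}\label{lem:random}
Let each line be described by a channel $\map N$ with input $\widetilde A$. Fix an integer $b$ and a state $\sigma$ of $b$ lines. For infinitely many $n$, suppose that we are given:
\begin{enumerate}
\item a set $\Omega_0$ of configurations of $k$ particles on $nb$ lines, occupying pairwise different sets;
\item a subspace $\map K\subseteq M^{\otimes k}$ of dimension $D$, which carries an irreducible representation of a group $\Gamma$ of permutations of the particles.
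\end{enumerate}
Let $\kappa$ be the maximally mixed state on $\map K$, and assume that
\begin{equation}\label{domination}
\overline\rho:=\frac1{|\Omega_0|}\sum_{x\in\Omega_0}U_x\kappa U_x^\dag\le\poly(n)\,\sigma^{\otimes n}\,.
\end{equation}
Then there are routings with
\begin{equation}
I_c(\kappa,\map S_\omega)\ge\min\{\log D,\ nI_c(\sigma,\map N^{\otimes b})\}-o(n)\,.
\end{equation}
\end{lemma}

\begin{proof}
For each $x\in\Omega_0$ choose a permutation $\pi_x\in\Gamma$ and a phase $\theta_x$, all uniformly and independently. We have $U_x\pi_x=U_{x'}$ for a configuration $x'$ that occupies the same lines as $x$. Hence $|\omega\>:=|\Omega_0|^{-1/2}\sum_xe^{i\theta_x}|x'\>$ is a routing.

Let $|\Phi\>$ purify $\kappa$, with $\dim R=D$, and let $V$ be a Stinespring isometry of $\map N^{\otimes nb}$. The final state of $RBE$ is
\begin{equation}
|\Psi\>=|\Omega_0|^{-1/2}\sum_xe^{i\theta_x}\,VU_x\pi_x|\Phi\>\,.
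\end{equation}

Let $\sigma_B$ and $\sigma_E$ be the states that $\map N^{\otimes b}$ and its complement produce from $\sigma$, with entropies $H_B$ and $H_E$. Fix $\delta>0$, and let $\Pi_B$ and $\Pi_E$ be the $\delta$-typical projectors of their $n$-th tensor powers. For $Y=B,E$, the weight of $\sigma_Y^{\otimes n}$ outside $\Pi_Y$ is exponentially small, and
\begin{equation}
\|\Pi_Y\sigma_Y^{\otimes n}\Pi_Y\|\le2^{-n(H_Y-\delta)}\,,\qquad\operatorname{rank}\Pi_Y\le2^{n(H_Y+\delta)}\,.
\end{equation}

Put $\Pi:=\Pi_B\otimes\Pi_E$ and $|v\>:=\Pi|\Psi\>=\sum_xe^{i\theta_x}|v_x\>$, where $|v_x\>:=|\Omega_0|^{-1/2}\,\Pi VU_x\pi_x|\Phi\>$. Averaging over the phases and using Schur's lemma gives
\begin{equation}\label{mean}
\overline v:=\Ex\,|v\>\<v|=\sum_x\Ex\,|v_x\>\<v_x|=\frac{I_R}D\otimes\Pi V\overline\rho V^\dag\Pi\,.
\end{equation}
By (\ref{domination}), the quantity $\Ex\,\||\Psi\>-|v\>\|^2=1-\Tr\overline v$ is exponentially small, and the marginals of $\overline v$ obey
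\begin{equation}\label{flat}
\Tr\overline v_B^{\,2}\le\|\overline v_B\|\le\poly(n)\,2^{-n(H_B-\delta)}\,,\qquad\Tr\overline v_{RE}^{\,2}\le\|\overline v_{RE}\|\le\frac{\poly(n)}D\,2^{-n(H_E-\delta)}\,.
\end{equation}

Let $T_{xy}:=\Tr_{RE}|v_x\>\<v_y|$. The average over the phases gives
\begin{equation}
\Ex_\theta\Tr v_B^2=\Tr\Big(\sum_xT_{xx}\Big)^2+\sum_{x\ne y}\Tr[T_{xy}T_{yx}]\,.
\end{equation}
The operator $T_{xx}$ does not depend on $\pi_x$, because $\pi_x\kappa\pi_x^\dag=\kappa$. Thus $\sum_xT_{xx}=\overline v_B$. Moreover, $\Tr[T_{xy}T_{yx}]=\Tr[(v_x)_{RE}(v_y)_{RE}]$, and the two factors are independent for $x\ne y$. Averaging them and adding the non-negative terms with $x=y$, we find
\begin{equation}\label{moment}
\Ex\Tr v_B^2\le\Tr\overline v_B^{\,2}+\Tr\overline v_{RE}^{\,2}\,.
\end{equation}

By Markov's inequality, for some choice of permutations and phases both $\Tr v_B^2$ and $\||\Psi\>-|v\>\|^2$ are at most three times their means. The entropy of a state is at least minus the logarithm of its purity. The normalised vector $|v\>/\||v\>\|$ therefore satisfies
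\begin{equation}
H(B)\ge\min\{nH_B,\ \log D+nH_E\}-n\delta-O(\log n)\,,\qquad H(E)\le n(H_E+\delta)\,.
\end{equation}
It is exponentially close to $|\Psi\>$, and the dimensions are $2^{O(n)}$. By Fannes' inequality, the entropies of $\Psi$ obey the same bounds up to $o(n)$. Subtracting them and letting $\delta$ tend to zero proves the lemma.
\end{proof}

\subsection{Achievability}\label{app:achievability}

The capacities are non-decreasing in $\nu$, and $H$ and $J_\nu$ are continuous. We may therefore assume that $\nu$ and the eigenvalues $t_1\ge\dots\ge t_d$ of $\tau$ are rational. Take $n$ such that $k=n/\nu$ and all $\lambda_i=kt_i$ are integers.

Let $\map K$ be the space of highest-weight vectors of weight $\lambda$ in $M^{\otimes k}$, relative to the eigenbasis of $\tau$. By Schur--Weyl duality and the dimension formula for the symmetric group (see e.g.\ Ref.~\cite{harrow}), $\map K$ is an irreducible representation of $S_k$ with
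\begin{equation}
D\ge(k+d)^{-d(d-1)/2}\,\frac{k!}{\lambda_1!\cdots\lambda_d!}\ge\frac{2^{kH(\tau)}}{\poly(k)}\,.
\end{equation}
The subspace $\map K$ lies in the span of the basis strings of type $\lambda$. On that span $\tau^{\otimes k}$ has the eigenvalue $2^{-kH(\tau)}$, so $\kappa\le\poly(k)\,\tau^{\otimes k}$.

Let $\Omega_0$ consist of all increasing configurations on $n$ lines. Since $\binom nkp^k(1-p)^{n-k}\ge1/(n+1)$ for $p=k/n$, condition (\ref{domination}) holds with $b=1$ and $\sigma=\tau_\nu$. Lemma \ref{lem:random} yields
\begin{equation}
I_c(\kappa,\map S_\omega)\ge k\min\{H(\tau),J_\nu(\tau)\}-o(k)\,,\qquad H(\kappa)\ge kH(\tau)-o(k)\,.
\end{equation}
By Eq.~(\ref{blocks}), this completes the proof of Theorem \ref{theo:coding}. \qed

\medskip
The same estimate proves the claim made after Theorem \ref{theo:threshold}. For $\tau=I/d$, the code $\map K$ is the ${\rm SU}(d)$-invariant subspace. Since $\Tr v_{RE}^2=\Tr v_B^2$, Eq.~(\ref{moment}) gives $\Ex\|v_{RE}-\overline v_{RE}\|_2^2\le\Tr\overline v_B^{\,2}$. By the Cauchy--Schwarz inequality,
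\begin{equation}
\big(\Ex\|v_{RE}-\overline v_{RE}\|_1\big)^2\le D\,\operatorname{rank}\Pi_E\,\Tr\overline v_B^{\,2}\le\poly(n)\,2^{-k[J_\nu(I/d)-\log d]+2n\delta}\,.
\end{equation}
If $J_\nu(I/d)>\log d$, this is exponentially small for small $\delta$. By Eq.~(\ref{mean}), $R$ is then decoupled from $E$, and Uhlmann's theorem provides the decoder \cite{decoupling}.

\section{Proof of Theorem \ref{theo:threshold}}\label{app:threshold}

If $J_\nu(I/d)\ge\log d$, the lower bound in (\ref{Qbounds}) gives $Q_\nu=\log d$. Conversely, Eq.~(\ref{blocks}) and $I_c\le H(\rho)$ imply $2Q_\nu\le C^{\rm E}_\nu$. If $Q_\nu=\log d$, the maximum in Eq.~(\ref{CE}) is therefore $2\log d$. This forces $\tau=I/d$ and $J_\nu(I/d)\ge\log d$.

If $F=0$, the gain vanishes by Lemma \ref{lem:gain}. Then (\ref{Qbounds}) gives $Q(\map A)=Q_1\le Q_\nu\le Q(\map A)$.

If $F\ne0$, then $f>0$. The threshold condition reads $G_\nu(I/d)\ge\Lambda$, and its left-hand side is continuous and non-decreasing in $\nu$. By Lemma \ref{lem:gain}, the condition holds when $f\log(\nu-1)\ge\Lambda$ and fails when $f\log(e\nu/f)<\Lambda$. This proves (\ref{thresholdbounds}). \qed

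\section{Proof of Theorem \ref{theo:loss}}\label{app:loss}

Put $F_\ell:=\sqrt{1-\ell}\,F$ and $s:=\|F_\ell\|^2$, so that $\ell<\ell_*$ is equivalent to $\ell<s$. By Eq.~(\ref{normalform}), the lossy line $\map N=\widetilde{\map A}\circ\map L_\ell$ has Kraus operators
\begin{equation}\label{losskraus}
F_\ell\oplus|\vac\>\<\vac|\,,\qquad\sqrt{1-\ell}\,A_i\oplus0\quad(i\ge1)\,,\qquad\sqrt\ell\,|\vac\>\<m|\,.
\end{equation}
Let $r$ be their number.

\subsection{Below the threshold}

Assume $\ell<s$. Choose a unit vector $|\alpha\>$ with $\|F_\ell|\alpha\>\|^2=s$, and let $\sigma_p:=p\,\alpha\oplus(1-p)|\vac\>\<\vac|$.

The output $\map N(\sigma_p)$ is block diagonal and contains a particle with probability $p(1-\ell)$. Its entropy is at least $h(p(1-\ell))$. The environment has weight $p(1-s)$ outside the basis vector of the first Kraus operator. Its entropy is at most $h(p(1-s))+p\log r$. By concavity of $h$,
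\begin{equation}\label{sparse}
I_c(\sigma_p,\map N)\ge p\Big[(s-\ell)\log\frac{1-p}p-\log r\Big]\,.
\end{equation}

Fix a rational $\epsilon\in(0,1)$. For an integer $b\ge2$, set $p=\epsilon/(b-1)$ and $\sigma:=(I/d)\otimes\sigma_p^{\otimes(b-1)}$. Then
\begin{equation}
I_c(\sigma,\map N^{\otimes b})\ge-\log d+(b-1)I_c(\sigma_p,\map N)\,,
\end{equation}
which diverges as $b\to\infty$ by (\ref{sparse}). Fix $b$ so that it exceeds $\log d$.

Take $n$ divisible by $d$, with $\epsilon n$ an integer, and use $k=(1+\epsilon)n$ particles. The first $n$ particles lie in their ${\rm SU}(d)$-invariant subspace, and the others are in the state $|\alpha\>$. This defines $\map K$, with $\Gamma=S_n$ acting on the first $n$ particles.

In $\Omega_0$, particle $i\le n$ occupies the first line of the $i$-th block of $b$ lines. The other particles occupy, in increasing order, an arbitrary subset of the remaining $n(b-1)$ lines. The estimates of Appendix \ref{app:achievability} give condition (\ref{domination}). Lemma \ref{lem:random} then provides coherent information at least $n\log d-o(n)$. Hence $Q_\infty\ge\log d/(1+\epsilon)$ for arbitrarily small $\epsilon$.

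\subsection{At and above the threshold}

Assume $F_\ell^\dag F_\ell\le\ell I$. We replace the line by one that is at least as good for the receiver. Let $B$ and $E$ be copies of $\widetilde A\oplus\mathbb C|*\>$, let $C$ be a copy of $\widetilde A$, and put $A_*:=\sqrt{(1-\ell)(I-F^\dag F)}$. Define an isometry into $BCE$ by
\begin{align}
|\vac\>&\mapsto|\vac\>|\vac\>|\vac\>\,,\nonumber\\
|\psi\>&\mapsto F_\ell|\psi\>\,|\vac\>|\vac\>+\sqrt\ell\,|\vac\>|\vac\>|\psi\>+|*\>\,A_*|\psi\>\,|*\>\,.
\end{align}

A receiver holding $BC$ can reproduce the channel (\ref{losskraus}). If the flag $*$ is absent, the receiver outputs $B$. If it is present, the receiver applies to $C$ the map
\begin{equation}
\map M:=(1-\ell)\,\map A_\perp(A_*^{-1}\cdot A_*^{-1})\,,
\end{equation}
which is a channel on the range of $A_*$.

Next, let $\map G$ be the channel from $E$ to $B$ with Kraus operators
\begin{equation}
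(F_\ell/\sqrt\ell)\oplus|\vac\>\<\vac|\oplus|*\>\<*|\qquad\text{and}\qquad|\vac\>\<m|\sqrt{I-F_\ell^\dag F_\ell/\ell}\,.
\end{equation}
The channels from the input to $BC$ and to $EC$ have Kraus operators
\begin{align}
BC:&\quad(F_\ell\oplus|\vac\>\<\vac|)\otimes|\vac\>\,,&&\sqrt\ell\,|\vac,\vac\>\<m|\,,&&|*\>\otimes A_*\,;\nonumber\\
EC:&\quad(\sqrt\ell\,I\oplus|\vac\>\<\vac|)\otimes|\vac\>\,,&&|\vac,\vac\>\<m|F_\ell\,,&&|*\>\otimes A_*\,.
\end{align}
Composing the second list with $\map G$ gives the first and last operators of the first list. It also gives $|\vac,\vac\>\<m|F_\ell$ and $|\vac,\vac\>\<m|(\ell I-F_\ell^\dag F_\ell)^{1/2}$, which together define the same map as the middle operators of the first list. Thus $\map G$ converts $EC$ into $BC$.

Now let $B$, $C$ and $E$ refer to all $N$ lines, and take any input with $k$ particles, purified by $R$. Data processing and purity give $H(R|BC)\ge H(R|EC)=-H(R|B)$. Therefore
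\begin{equation}
2I_c(\rho,\map S_\omega)\le-2H(R|BC)\le H(R|B)-H(R|BC)=I(R:C|B)\,.
\end{equation}
Let $T$ be the set of flagged lines. It is recorded in both $B$ and $E$, so it is a classical part of $B$ in the state of $RBC$. Given $T$, the system $C$ is supported on a space of dimension $d^{|T|}$. Hence
\begin{equation}
I(R:C|B)\le2\,\Ex|T|\log d\le2k(1-\ell)\log d\,,
\end{equation}
which proves $Q_\infty\le(1-\ell)\log d$.

Finally, suppose that $\map A(\rho)=\sigma_0$ for all states $\rho$. The Choi operator of $\map A_\perp$ is positive, and equals $\sigma_0\otimes I$ minus a positive operator of rank at most one. It therefore has the form
\begin{equation}
(\sqrt{\sigma_0}\otimes I)(I-|u\>\<u|)(\sqrt{\sigma_0}\otimes I)\,,\qquad\<u|u\>\le1\,.
\end{equation}
Gurvits and Barnum proved that $I+\Delta$ is separable for every Hermitian $\Delta$ with $\|\Delta\|_2\le1$ \cite{gurvits}. Thus $\map A_\perp$, and with it $\map M$, is a measure-and-prepare map.

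Let $Y$ be the outcomes of the corresponding measurements on the systems $C$, with an additional outcome for the complement of the range of $A_*$. The actual output can be produced from $BY$, and $\map G$ still gives $H(R|BY)\ge H(R|EY)$. Weak monotonicity, applied for each value of $Y$, gives $H(R|BY)+H(R|EY)\ge0$. Hence $I_c(\rho,\map S_\omega)\le-H(R|BY)\le0$. \qed

\section{Proofs of Proposition \ref{prop:private} and Theorem \ref{theo:ordered}}\label{app:ordered}

Private routings and ordered routings are both closed under tensor products, so it suffices to study their coherent information.

Let $\map P$ be the pinching defined by $\{\gamma,I-\gamma\}$, and let $E_\perp$ be the orthogonal complement of $|\gamma\>$. A complementary channel of $\widehat{\map A}$ is $\widehat{\map A}^c=\map P\circ\map A^c$. Applying $(\widehat{\map A}^c)^{\otimes k}$ to a purification of $\rho$ gives a direct sum $\bigoplus_T\phi_T$. Here $T\subseteq\{1,\dots,k\}$ is the set of noticed particles, and $\phi_T$ is an unnormalised state of $R\otimes E_\perp^{\otimes|T|}$.

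\subsection{Private routings}

Let the environment measure $\{\gamma,I-\gamma\}$ on every line. In each group, at most one line gives the second outcome. The environment keeps the content of that line, if there is one, and forgets its position within the group. For every configuration the result is $\bigoplus_T\phi_T$. By data processing,
\begin{equation}
I_c(\rho,\map S_\omega)=H(R|E)\le I_c(\rho,\widehat{\map A}^{\otimes k})\le k\,Q(\widehat{\map A})\,.
\end{equation}

If $Q(\widehat{\map A})=\log d$, then $C^{\rm E}(\widehat{\map A})=2\log d$. Hence $I_c(I/d,\widehat{\map A})=\log d$, and $\widehat{\map A}^c$ is constant. In the form (\ref{normalform}), this means $F^\dag F\propto I$ and $A_i^\dag A_j\propto I$ for $i,j\ge1$. So $F$ is a multiple of a unitary, and all the $A_i$ are multiples of a single unitary.

For complete erasure, $\widehat{\map A}$ outputs a fixed state and a measurement outcome. It is entanglement-breaking and has zero quantum capacity. This proves Proposition \ref{prop:private}. \qed

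\subsection{Ordered routings and the deletion channel}

Let $\map D_k$ be the channel that applies $(\widehat{\map A}^c)^{\otimes k}$, deletes the factors found in the state $\gamma$, and forgets where they were. Call its output $E'$. The state of $RE'$ is
\begin{equation}\label{deletion}
\bigoplus_{m=0}^k\ \sum_{|T|=m}\phi_T\,.
\end{equation}

We need a random increasing sequence whose subsequences do not reveal their indices. Such distributions are known from the study of ordinal algorithms \cite{gravin}, and we include a short proof. For $y=(y_1<\dots<y_k)$, write $y_T:=\{y_i:i\in T\}$ and $T_0:=\{1,\dots,|T|\}$.

\begin{lemma}\label{lem:ramsey}
For every $k$ and $\epsilon>0$, there is a distribution $\mu$ on increasing $k$-tuples from some finite set $\{1,\dots,K\}$ such that, for every $T$, the laws of $y_T$ and $y_{T_0}$ are within $\epsilon$ in $\ell_1$ distance.
\end{lemma}

\begin{proof}
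The sum of these distances over $T$ equals $\max_g\Ex_\mu\sum_T[g_T(y_T)-g_T(y_{T_0})]$, where each $g_T$ maps $|T|$-element sets to $[-1,1]$. By the minimax theorem, it suffices to find, for each $g$, one tuple $y$ at which the inner sum is at most $\epsilon$.

Divide $[-1,1]$ into intervals of length at most $2^{-k}\epsilon$. Colour each set $S$ of size at most $k$ by the list of intervals containing $g_T(S)$, for $|T|=|S|$. The number of colours is bounded independently of $K$ and $g$. By Ramsey's theorem \cite{ramsey}, for large $K$ there is a $k$-element set in which the colour of a subset depends only on its size. This set is the required $y$.
\end{proof}

\begin{lemma}\label{lem:deletion}
For fixed $k$ and $\rho$, the supremum of $I_c(\rho,\map S_\omega)$ over ordered routings, on any number of lines, is $H(R|E')$.
\end{lemma}

\begin{proof}
For any ordered routing, the environment can measure $\{\gamma,I-\gamma\}$ on every line and keep the contents of the noticed lines in order. This produces the state (\ref{deletion}), so $H(R|E)\le H(R|E')$.

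For the reverse inequality, take $K$ consecutive groups of $L$ lines. Draw $y$ from the distribution of Lemma \ref{lem:ramsey}, and put particle $i$ on a uniformly and independently chosen line of group $y_i$. The square roots of these probabilities define an ordered routing.

By Eq.~(\ref{environment}), given $y$, the environment of group $y_i$ receives the output of $\map H_L\circ\map A^c$ on particle $i$, where
\begin{equation}
\map H_L(\eta):=\frac1L\sum_{z=1}^L\gamma^{\otimes(z-1)}\otimes\eta\otimes\gamma^{\otimes(L-z)}\,.
\end{equation}
For a unit vector $|e\>\in E_\perp$ one has $\|\map H_L(|e\>\<\gamma|)\|_1=L^{-1/2}$. The input dimension is fixed, so $\map H_L-\map H_L\circ\map P$ tends to zero in diamond norm. Also, $\map H_L(\gamma)=\gamma^{\otimes L}$ is the state of an empty group.

Up to an error that vanishes as $L\to\infty$, the state of $RE$ is therefore $\sum_T\Ex_y\,\map T_{y_T}(\phi_T)$. Here the channel $\map T_S$ applies $\map H_L$ to each factor, places the results in order in the groups $S$, and fills the other groups with $\gamma^{\otimes L}$.

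Replacing $y_T$ by $y_{T_0}$ changes this state by at most $\epsilon$ in trace norm. Since $T_0$ depends only on $|T|$, the new state is obtained from (\ref{deletion}) by a channel on $E'$. Its conditional entropy is thus at least $H(R|E')$. The Alicki--Fannes bound \cite{alicki} on the change in conditional entropy depends only on the trace distance and on $\dim R$. Letting $L\to\infty$ and $\epsilon\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{theo:ordered}}

\emph{Statement 1.} Let $|\alpha_0\>$ be a right singular vector of $F$ with non-zero singular value. Let $|\alpha'\>$ be an orthogonal right singular vector, and put $|\alpha_1\>:=(|\alpha_0\>+|\alpha'\>)/\sqrt2$. Both $F|\alpha_0\>$ and $F|\alpha_1\>$ are non-zero, and $\widehat{\map A}(\alpha_0)\ne\widehat{\map A}(\alpha_1)$.

For a uniform bit $Z$, consider the states
\begin{equation}
|\psi_Z\>:=|\alpha_0\>^{\otimes n}\otimes|\alpha_Z\>\otimes|\alpha_1\>^{\otimes n}\,,
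\end{equation}
and let $\rho$ be their average. Pairs of strings that differ by such a shift are standard hard instances in trace reconstruction \cite{batu}. Let $B'$ be the output of a channel complementary to $\map D_{2n+1}$. A pure input gives $B'$ and $E'$ the same entropy, so
\begin{equation}
H(R|E')=H(B')-H(E')=I(Z:B')-I(Z:E')\,.
\end{equation}

The channel $\map D_k$ is a post-processing of $(\widehat{\map A}^c)^{\otimes k}$. We can therefore take $B'$ to contain the output of $\widehat{\map A}^{\otimes k}$. The middle particle alone then gives $I(Z:B')\ge c$, with $c>0$ independent of $n$.

The state of $E'$ is $\Ex[\eta_0^{\otimes a_0}\otimes\eta_1^{\otimes a_1}]$, where $\eta_j$ is the state left in the environment by a noticed particle $\alpha_j$. The counts $a_0$ and $a_1$ are independent binomial variables with $n+1-Z$ and $n+Z$ trials. Their success probabilities are $1-\|F|\alpha_j\>\|^2<1$. For a fixed success probability below one, the binomial laws with $n$ and $n+1$ trials converge to each other in total variation. Hence $I(Z:E')\to0$.

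For large $n$, Lemma \ref{lem:deletion} now gives an ordered routing with positive coherent information. Append further particles in a fixed pure state, each on its own fixed line. This leaves the coherent information unchanged and brings $N/k$ below any given $\nu>1$.

\emph{Statement 2.} With two Kraus operators, $E_\perp$ is one-dimensional. Then $E'$ is just the classical number $m\in\{0,\dots,k\}$. The maximally mixed input gives $H(R|E')\ge k\log d-\log(k+1)$, and Lemma \ref{lem:deletion} applies.

\emph{Statement 3.} Adjoin the classical variable $T$, which takes $2^k$ values, to the state (\ref{deletion}). Then
\begin{equation}
H(R|E')\le H(R|E'T)+H(T)\le I_c(\rho,\widehat{\map A}^{\otimes k})+k\,,
\end{equation}
and the claim follows from Lemma \ref{lem:deletion}. \qed

\end{document}
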